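# A Short Convergence Proof for Glover's Pseudo Primal-Dual Integer Programming Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Glover's pseudo primal-dual algorithm makes an all-integer pivot that may destroy dual feasibility, and then pivots in the same column until dual feasibility returns. He proved that it finds an optimal solution in finitely many steps, provided that the problem is feasible, the data are integer or rational, the initial tableau is lexicographically dual feasible, and columns are selected according to Gomory's criterion. We give a short, self-contained proof of this theorem. It rests on one linear inequality that the pivots preserve. Applied to the upper rows of the tableau, the inequality shows that dual feasibility is recovered. Applied to one additional vector, it shows that the net advance is at least that of a simplex pivot.

## 1. Introduction.

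The purpose of this paper is to simplify the proof of the main theorem of Glover's report [1, Theorem 6]. The difficulty lies in the recovery phase of his algorithm. While dual feasibility is being restored, the objective moves backward. One must show that the recovery can always proceed, that it ends, and that it gives back less than was gained. We obtain the first and third facts from a single inequality, and the second then takes one line.

Section 2 fixes the notation. Section 3 reviews the earlier work and the idea of the simplification, and Section 4 states the method. Section 5 contains the whole proof, which depends only on Sections 2 and 4 and uses no outside result. Two examples follow in Section 6.

## 2. Notation and Statement of the Problem.

The problem is to

$$\text{minimize } wb+b_0 \quad\text{subject to } wA\ge c,\quad w\in\mathbb Z^m. \tag{1}$$

Here $A=(A^0,I)$ is $m\times n$ and $c=(c^0,0)$, so the constraints include $w\ge0$. We take the data to be integers; Remark 1 covers rational data.

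The tableau has columns $0,1,\dots,n$. Its *upper rows* $a^1,\dots,a^m$ are initially the rows of $(-b,A)$, and its *bottom row* $a^0$ is initially $(b_0,c)$. The entry of $a^i$ in column $j$ is $a_{ij}$.

We write $x\prec y$ if the first nonzero component of $y-x$ is positive, and $x\preceq y$ if equality is also allowed. This lexicographic (lex) order is total. It is preserved by addition and by multiplication by positive numbers, and reversed by multiplication by negative numbers. As in [1], we assume **dual feasibility** at the start: every upper row is lex negative, that is, $\prec0$.

Let

$$Y=\{(b_0+wb,\;c-wA):w\in\mathbb Z^m\}.$$

Call $y\in Y$ *feasible* if $y_j\le0$ for all $j\ge1$. The last $m$ components of $y$ form the vector $-w$. Thus (1) asks for a feasible point with $y_0$ least.

## 3. An Outline of the Earlier Work.

**3.1. Glover's proof.** The argument in [1] follows the ratio vectors $a^i/a_{ir}$ through a pivot in column $r$. This requires cases according to the sign of $a_{ir}$ before the pivot and its vanishing afterward (Lemmas 1–3 and Theorems 1 and 3 there). Four interdependent conditions are then carried through the recovery (Theorem 4). The net advance is estimated separately, by a sum over the recovery pivots (Theorem 5). Convergence is finally referred to Gomory [4].

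**3.2. The simplification.** If $p$ is the pivot row and $u=p/p_r$, then $x-x_ru$ is unchanged when a multiple of $p$ is added to $x$. The inequality $x\preceq x_ru$ therefore passes through a pivot with no case analysis. We impose it on the upper rows, and also on the difference between the bottom row that a simplex pivot would have produced and the current bottom row. The estimate of the advance then needs no argument of its own.

**3.3. Sources.** The algorithm and its convergence theorem are Glover's. So are the observations that the pivot ratios increase and the pivot entries decrease during a recovery [1, proof of Theorem 4 and Remark 5]. Lemma 1 below is the usual justification of Gomory's cut, and the closing argument of Theorem 2 is Gomory's [4].

For upper rows, our inequality is the ratio test of the dual simplex method with its denominator cleared. As I recall, such cross-multiplied comparisons and their invariance under pivoting occur in the journal version [2] of the report and in the primal algorithms of Glover [3] and Young [6]. I also recall the bound on the length of a recovery from [2]. I claim no priority for these, and my detailed comparison is with [1] only, since I have not had the full texts of [2, 3, 6] at hand. What is offered here is the reduction of both the recovery and the advance to the one induction of Lemma 2. Lee [5] gives recent finiteness proofs for a different family of methods, based on fractional and mixed-integer cuts.

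## 4. The Method.

Suppose $k,r\ge1$ and $a_{kr}\ne0$. Let $p=\pm a^k$, with the sign chosen so that $p_r>0$. To *pivot on $a^k$ in column $r$* is to replace $a^k$ by $p$, and every other row $a^i$, the bottom row included, by

$$a^i-\lceil a_{ir}/p_r\rceil\,p .$$

After the pivot,

$$-p_r<a_{ir}\le0\qquad(0\le i\le m,\ i\ne k). \tag{2}$$

Glover's method is the following, with his updating of the tableau included in the word "pivot."

1. If $a_{0j}\le0$ for all $j\ge1$, stop. Report as $w$ the negative of the last $m$ components of $a^0$.
2. Select $r\ge1$ with $a_{0r}>0$. Among the upper rows with $a_{ir}>0$, let $a^s$ have the lex largest ratio $a^i/a_{ir}$. Pivot on $a^s$ in column $r$.
3. If every upper row is lex negative, go to Step 1.
4. Among the lex positive upper rows with $a_{ir}<0$, let $a^v$ have the lex smallest ratio $a^i/a_{ir}$. Pivot on $a^v$ in column $r$, and go to Step 3.

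A *cycle* runs from one visit to Step 1 to the next. It begins with a dual feasible tableau and uses a single column $r$.

Glover requires the choice of $r$ to obey Gomory's criterion: a column whose bottom entry stays positive is eventually selected. We need only the following consequence, which is also evidently satisfied by the rule of taking the least eligible $r$.

> **(G)** In a run with infinitely many cycles, if $j\ge1$ and $a_{0j}>0$ at all but finitely many visits to Step 1, then $r\le j$ in infinitely many cycles.

## 5. Lemmas, Theorems, and Proofs.

The first theorem describes one cycle and contains Theorems 4 and 5 of [1].

**Theorem 1.** *Under the assumptions of Section 2, consider a cycle whose column $r$ has a positive entry in some upper row. From the tableau at the start of the cycle, form*

$$N=a_{sr},\qquad z=a^0-a_{0r}\,\frac{a^s}{a_{sr}},$$

*so that $z$ is the bottom row a simplex pivot on $a_{sr}$ would produce. Then Step 4 can be carried out whenever it is reached, and the cycle ends after at most $N$ pivots. Its initial and final bottom rows $a^0$ and $\hat a^0$ satisfy*

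$$a^0\prec z\preceq\hat a^0,\qquad \hat a_{0r}\le0 .$$

We use two lemmas. The first says that pivoting loses no feasible point.

**Lemma 1.** *After any sequence of pivots the tableau is integral, its upper rows are linearly independent, and*

$$Y=\Big\{a^0-\sum_{i=1}^m t_ia^i:\ t\in\mathbb Z^m\Big\}. \tag{3}$$

*In this representation every feasible point has $t\ge0$.*

**Proof of Lemma 1.** Initially $t=w$, and the block $I$ gives independence. A pivot applies invertible integer row operations to the upper rows and adds an integer multiple of one of them to $a^0$. It therefore preserves integrality, independence, and (3).

Each row changes by a multiple of the new row $a^k=p$, so rewriting a point in the new tableau alters only $t_k$. For a feasible $y$ the other $t_i$ thus remain nonnegative, and (2) gives

$$0\ge y_r=a_{0r}-\sum_{i\ne k}t_ia_{ir}-t_kp_r>-(1+t_k)\,p_r .$$

Hence the new integer $t_k$ is nonnegative too. ∎

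The second lemma is the heart of the proof. In it $z$ stays fixed, while $a^0,\dots,a^m$ denote the current rows.

**Lemma 2.** *After each pivot of the cycle in Theorem 1, the ratio $u=p/p_r$ of that pivot is lex negative, and*

$$x\preceq x_r\,u\qquad\text{for }x=a^1,\dots,a^m\text{ and for }x=z-a^0. \tag{4}$$

*In particular, any of these vectors with $x_r\ge0$ satisfies $x\preceq0$.*

**Proof of Lemma 2.** A pivot adds a multiple of $p$ to each listed vector. (At Step 4 it adds $2p$ to $a^v=-p$.) Since $p=p_ru$, both sides of (4) change equally. So it suffices to verify (4) just *before* each pivot, with the ratio of that pivot.

*Step 2.* Here $u=a^s/a_{sr}\prec0$. An upper row with $x_r>0$ satisfies (4) by the choice of $s$. One with $x_r\le0$ satisfies $x\prec0\preceq x_ru$. For $x=z-a^0$, (4) holds with equality by the definition of $z$.

*Step 4.* By induction, (4) holds with the preceding ratio $u$. The new ratio $u'=a^v/a_{vr}$ is lex negative, and dividing $a^v\preceq a_{vr}u$ by $a_{vr}<0$ gives $u\preceq u'$.

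- If $x_r\ge0$, then $x\preceq x_ru\preceq x_ru'$.
- If $x_r<0$, then $x$ is an upper row, because $(z-a^0)_r=-a_{0r}\ge0$ by (2). If $x$ is lex positive, the choice of $v$ gives $x\preceq x_ru'$. Otherwise $x\prec0\prec x_ru'$. ∎

**Proof of Theorem 1.** When Step 4 is reached, some upper row is not lex negative. It is nonzero by Lemma 1, hence lex positive, and by Lemma 2 its entry in column $r$ is negative. So $a^v$ exists.

By (2), the new pivot entry $-a_{vr}$ is smaller than the preceding $p_r$. These entries are positive integers beginning with $N$, so the cycle has at most $N$ pivots.

At its end, $\hat a_{0r}\le0$ by (2). Thus $(z-\hat a^0)_r\ge0$, and Lemma 2 gives $z\preceq\hat a^0$. Finally, $a^0\prec z$ because $a_{0r}>0$ and $a^s/a_{sr}\prec0$ at the start of the cycle. ∎

**Theorem 2** (Glover [1, Theorem 6]). *If problem (1) satisfies the assumptions of Section 2 and has a feasible solution, and the columns are selected in accordance with (G), then the method stops after finitely many pivots with an optimal solution.*

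**Proof of Theorem 2.** Consider a visit to Step 1. By Lemma 1, every feasible point has the form $y=a^0-\sum t_ia^i$ with $t\ge0$. The upper rows are lex negative, so

$$a_{00}\le y_0. \tag{5}$$

If the method stops here, then $a^0\in Y$ is itself feasible, and (5) shows that it is optimal. If not, the selected column has a positive entry in some upper row, since otherwise a feasible $y$ would have $y_r\ge a_{0r}>0$. Hence Theorem 1 applies to every cycle.

Suppose the method never stops. The bottom rows at Step 1 then form an infinite, strictly lex increasing sequence of integer vectors. Let $j$ be the first index for which $a_{0j}$ is not eventually constant. Once the earlier components have settled, $a_{0j}$ is nondecreasing, so it tends to $+\infty$. By (5), $j\ge1$.

From some visit on, therefore, the components before $j$ are constant and component $j$ is positive. By (G), a later cycle selects some $r\le j$, and that cycle takes $a_{0r}$ from a positive to a nonpositive value. This is impossible both for $r<j$ and for $r=j$. ∎

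**Remark 1.** For rational data, multiply column 0 and the columns of $A^0$, bottom entries included, by positive integers that clear the denominators. This changes no sign, no lex comparison of ratios, and no multiplier $\lceil a_{ir}/p_r\rceil$. The method makes the same pivots and reports the same $w$. Both theorems therefore hold for rational data, with $N$ read from the scaled tableau.

## 6. Example Problems and Comments.

**Example Problem 1.** The first example of [1] begins with $r=2$ and $s=1$. The table shows columns 0 and 2 during the first cycle, in which $z_0=1035/22$.

| | Start | After Step 2 | After Step 4 |
|---|---|---|---|
| $a^1$ | $(-23,\,22)$ | $(-23,\,22)$ | $(-5,\,-2)$ |
| $a^2$ | $(-17,\,14)$ | $(6,\,-8)$ | $(-6,\,8)$ |
| $a^3$ | $(-3,\,-9)$ | $(-3,\,-9)$ | $(-9,\,-1)$ |
| $a^4$ | $(-7,\,-2)$ | $(-7,\,-2)$ | $(-7,\,-2)$ |
| $a^0$ | $(0,\,45)$ | $(69,\,-21)$ | $(57,\,-5)$ |
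| $u_0$ | | $-23/22$ | $-3/4$ |

The objective rises to 69 and falls back to 57, which still exceeds $z_0$.

Lemma 2 has a simple picture in the plane of $(x_r,x_0)$. The vectors in (4) lie on or below the line through the origin of slope $u_0$. A pivot slides them parallel to this line. The choice of $v$ turns the line toward the horizontal until it meets a lex positive row.

**Example Problem 2.** The bound of $N$ pivots is attained by a family patterned on the third example of [1]. For an integer $N\ge2$, minimize $2w_1+(2N-1)w_2$ subject to $w_1+Nw_2\ge1$, with $w$ nonnegative and integer.

Record only columns 0 and 1, and put $q_h=(1-2h,\,h)$. Step 2 pivots on $q_N$ and changes the other upper row to $-q_{N-1}$. For $h\ge1$, a pivot with $p=q_h$ changes $q_{h+1}$ to $q_{h+1}-2q_h=-q_{h-1}$, which is lex positive unless $h=1$. The cycle therefore uses exactly the $N$ pivot rows $q_N,\dots,q_1$. Thus the slow recovery that Glover observed can be as long as Theorem 1 permits.

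## References

[1] Glover, F., "An Extension of the Bound Escalation Method for Integer Programming: A Pseudo Primal-Dual Algorithm of the Gomory All-Integer Variety," Management Sciences Research Report No. 49, Carnegie Institute of Technology, 1965.

[2] Glover, F., "A Pseudo Primal-Dual Integer Programming Algorithm," *Journal of Research of the National Bureau of Standards*, Vol. 71B, 1967.

[3] Glover, F., "A New Foundation for a Simplified Primal Integer Programming Algorithm," *Operations Research*, Vol. 16, 1968.

[4] Gomory, R. E., "All-Integer Integer Programming Algorithm," in J. F. Muth and G. L. Thompson, eds., *Industrial Scheduling*, Prentice-Hall, 1963.

[5] Lee, J., "Pivot-Rule-Agnostic Finite Gomory Methods for Pure- and Mixed-Integer Linear Optimization," arXiv:2612.37582, 2026.

[6] Young, R. D., "A Simplified Primal (All-Integer) Integer Programming Algorithm," *Operations Research*, Vol. 16, 1968.
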